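\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\bbR{\mathbb{R}}
\def\bbZ{\mathbb{Z}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\DeclareMathOperator{\Ov}{Over}
\DeclareMathOperator{\Un}{Under}

\begin{document}

\title[Overloaded workers, underloaded workers]{Overloaded workers, underloaded workers: one partition for all criteria under monotone loads on a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the load of each worker is continuous, that it is non-decreasing or non-increasing in each of its variables, and that each variable ranges over a compact interval and affects at most two workers. Give every worker a target interval. We show that no worker is overloaded in one Pareto-optimal solution and underloaded in another. It follows that all targets can be met as soon as every choice of one bound per worker can be met. These are nonlinear counterparts of Lov\'asz's structure theorem for graph factors and of the Farkas lemma. We characterize the compact feasible sets over which they hold. We also prove them for the assignment of indivisible tasks, when each target interval is at least twice as long as the largest effect of one task. The factor two is optimal.
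\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a finite graph $G=(V,E)$, possibly non-bipartite and with parallel edges. Each edge $e$ carries a variable $x_e$ ranging over a compact interval, and a choice $x$ of all these variables is a {\em solution}. Each vertex $v$ is a worker, whose {\em load} $f_v(x)$ is a continuous function of the variables on the edges incident to $v$. We assume that $f_v$ is {\em monotone}, which throughout the paper means that, in each of its variables, it is either everywhere non-decreasing or everywhere non-increasing. The direction may depend on the worker and on the variable. An edge can thus stand for a task split between two workers, for a task they perform together, or for something that burdens one and relieves the other.

Fix real bounds $a_v\leq b_v$. The {\em overload} of $v$ is $\max(f_v(x)-b_v,0)$ and its {\em underload} is $\max(a_v-f_v(x),0)$. A solution is {\em efficient} if no other solution makes one of these $2|V|$ violations smaller without making another one larger. Our first result is the following.

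\begin{theorem}\label{thm:graph}
For continuous monotone loads on a graph, no worker is overloaded in one efficient solution and underloaded in another.
\end{theorem}

Efficient solutions may be far apart and may distribute the violations very differently. No convexity is assumed, and the total amount of work is not conserved. Yet the side on which a worker misses the target is determined by the instance alone. Denote by $V^+$ (resp.\ $V^-$) the set of workers that are overloaded (resp.\ underloaded) in some efficient solution.

\begin{corollary}\label{cor:alt}
In the setting of Theorem~\ref{thm:graph}, the sets $V^+$ and $V^-$ are disjoint and the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{it:repair} Every solution can be replaced, without increasing any violation, by one that has no overload outside $V^+$ and no underload outside $V^-$.
\item\label{it:alt} The system $a_v\leq f_v(x)\leq b_v$ $(v\in V)$ is solvable if and only if, for every $S\subseteq V$, so is the system
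\begin{equation}\label{eq:onesided}
f_v(x)\leq b_v\quad(v\in S),\qquad f_v(x)\geq a_v\quad(v\in V\setminus S).
\end{equation}
\end{enumerate}
\end{corollary}

By~\ref{it:repair}, we can delete the upper bounds outside $V^+$ and the lower bounds outside $V^-$ without changing the optimal value of {\em any} criterion that is non-decreasing in the violations. At least one of the two bounds of each worker is irrelevant, and it is the same bound for all criteria. For linear loads, \ref{it:alt} follows from the Farkas lemma. For $a=b=0$, it says that $(f_v)_{v\in V}$ has a zero as soon as it takes a value in every closed orthant. The Poincar\'e--Miranda theorem~\cite{miranda} reaches this conclusion from sign conditions on whole facets of a cube; here $2^{|V|}$ arbitrary points suffice.

Our starting point is a paper by Deschamps and Meunier~\cite{DM}. They consider divisible tasks and linear loads with positive coefficients. They prove that, unless all loads can be made equal, minimizing the gap between the largest and the smallest load optimizes both of them. For unit coefficients this is explained by polymatroids~\cite{fujishige,FM}, but their model has no such structure. They ask for integer versions of their results. They also ask whether topology, and the Poincar\'e--Miranda theorem in particular, leads to results for maps that are not increasing in every variable.

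Their model fits ours: a task $u$ with demand $d_u$ is a vertex with $a_u=b_u=d_u$, and the replacement in~\ref{it:repair} keeps satisfied demands satisfied. Their theorem follows in a few lines from~\ref{it:alt}; see the end of Section~\ref{sec:proof-cont}. Its literal statement fails when the directions are arbitrary (Section~\ref{subsec:conflict}), and Theorem~\ref{thm:graph} identifies the part of the phenomenon that remains.

Our second result determines the feasible sets over which these conclusions hold. View the points of a compact set $X\subseteq\bbR^I$ as load vectors, so that efficiency makes sense for them. We call $X$ {\em coherent} if, whatever the bounds, no coordinate is above its upper bound in one efficient point and below its lower bound in another. A {\em monotone system over $X$} is a finite family $(f_v)_{v\in V}$ of continuous monotone maps, defined on compact boxes, with two kinds of variables:
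\begin{itemize}
\item the coordinates of a point of $X$, each appearing in at most one map;
\item finitely many further variables, each ranging over a compact interval and appearing in at most two maps.
\end{itemize}
Its {\em load set} is the set of values taken by $(f_v)_{v\in V}$.

\begin{theorem}\label{thm:char}
For a non-empty compact set $X\subseteq\bbR^I$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{c1} The set $X$ is coherent.
\item\label{c2} Every monotone system over $X$ has a coherent load set.
\item\label{c3} Corollary~\ref{cor:alt}\ref{it:alt} holds for every monotone system over $X$ and all bounds.
\item\label{c4} In every monotone system over $X$, when all loads but one are prescribed, the possible values of the last one form an interval (possibly empty).
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:graph} is the implication \ref{c1}$\Rightarrow$\ref{c2} when $X$ is a single point. Convexity is neither necessary nor sufficient for coherence. Unlike convexity, coherence is preserved by nonlinear monotone loads and constraints. Many familiar feasible sets have it.

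\begin{proposition}\label{prop:poly}
A polytope is coherent if each of its edges is parallel to a vector with at most two non-zero entries.
\end{proposition}

These are the polybasic polytopes of Fujishige et al.~\cite{FMTK}. They include polymatroids, base polytopes, bisubmodular polytopes, and the polytopes of fractional assignments considered in~\cite{DM}.

Our last result concerns indivisible tasks. Take a bipartite graph $(U,W,E)$ of tasks and workers, and non-negative integers $d_u$. Writing $\delta(v)$ for the set of edges at $v$, the solutions are now the points $x\in\bbZ_{\geq0}^E$ with $\sum_{e\in\delta(u)}x_e=d_u$ for all $u\in U$. Only the workers $w\in W$ have loads and bounds.

\begin{theorem}\label{thm:int}
Suppose that each load $f_w\colon\bbZ_{\geq0}^{\delta(w)}\to\bbR$ is monotone and varies by at most $\Delta_w$ when one variable varies by one unit. If $b_w-a_w\geq2\Delta_w$ for all $w\in W$, then the conclusions of Theorem~\ref{thm:graph} and Corollary~\ref{cor:alt} hold, with $V=W$. If the loads and the bounds are integers, with $a_w\leq b_w$, then $b_w-a_w\geq2\Delta_w-1$ is enough.
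\end{theorem}

The conclusions are exact, and the factor $2$ cannot be lowered. The proof does rely on the Poincar\'e--Miranda theorem.

The closest earlier work is Lov\'asz's theory of subgraphs with prescribed degrees~\cite{L70,L72} and its extension to jump systems~\cite{L97}; see~\cite{sebo} for a recent account covering bidirected graphs. The degrees of a subgraph are a special case of Theorem~\ref{thm:int} with $\Delta_w=1$ (Section~\ref{subsec:two}). The hypothesis is then the classical condition $a_w<b_w$, and the conclusion is essentially Lov\'asz's structure theorem under that condition. In that theory one unit of load is always exchanged for one unit, and local improvements suffice. In our setting, Theorem~\ref{thm:graph} is false for locally efficient solutions (Section~\ref{subsec:local}). Our main lemma, Lemma~\ref{lem:glue}, plays for coherent sets the role that the composition theorem of Bouchet and Cunningham~\cite{BC} plays for jump systems. Requiring a common optimal {\em solution} for whole families of convex criteria, rather than a common partition, leads back to base and (bi)submodular polyhedra, as shown by Schoot Uiterkamp~\cite{SU}. A different nonlinear extension of linear duality, based on covering theorems, is due to Bludov~\cite{bludov}.

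Section~\ref{sec:ex} shows the limits of the statements. Theorems~\ref{thm:graph} and~\ref{thm:char} are proved in Section~\ref{sec:proof-cont}, Proposition~\ref{prop:poly} in Section~\ref{sec:proof-poly}, and Theorem~\ref{thm:int} in Section~\ref{sec:proof-int}. Section~\ref{sec:concl} collects remarks and open questions.

\section{Counter-examples to stronger statements}\label{sec:ex}

In this section, $s$ and $t$ range over $[0,1]$ unless stated otherwise.

\subsection{The largest and the smallest load may conflict}\label{subsec:conflict}
Take one edge, with loads $f_1=t+1$ and $f_2=t$. The loads are never equal. The largest is minimized only at $t=0$ and the smallest is maximized only at $t=1$.

\subsection{Monotonicity and the bound of two workers per variable are needed}
Take $f_1=t(1-t)$ and $f_2=t$, with $a=b=(0,\frac12)$. The bounds cannot be met, although each system~\eqref{eq:onesided} is solved by $t=0$ or by $t=1$.

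Take now the monotone loads
\[
f_1=s-t,\qquad f_2=s-t^2,\qquad f_3=s,
\]
in which only $s$ appears three times, with $a=b=(0,0,\frac12)$. The equations $f_1=f_2=0$ have exactly two solutions, $(0,0)$ and $(1,1)$. Each system~\eqref{eq:onesided} is solved by one of them, and neither has $f_3=\frac12$.

The loads $f_1$ and $f_2$ alone do satisfy our assumptions. So the solutions with prescribed loads need not form a connected set, and statement~\ref{c4} of Theorem~\ref{thm:char} is not a direct consequence of the intermediate value theorem.

\subsection{Local efficiency is not enough}\label{subsec:local}
Let $\varphi$ be continuous and increasing, and such that $\varphi(s)-s$ has a positive strict local minimum at $s_1$ and a negative strict local maximum at $s_2$. Take $f_1=s-t$ and $f_2=\varphi(s)-t$, with $a=b=0$. Neither $(s_1,s_1)$ nor $(s_2,s_2)$ can be improved by a nearby solution. The second worker is overloaded in the former and underloaded in the latter.

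\subsection{A convex set need not be coherent}
Consider the segment $\{(t-1,t,t+1)\colon -1\leq t\leq1\}$, with $a=b=0$. The first and third violations sum to $2$, so all points are efficient, and the second coordinate takes both signs. Hence ``two'' cannot be replaced by ``three'' in Proposition~\ref{prop:poly}.

\subsection{The factor two in Theorem~\ref{thm:int} is optimal}\label{subsec:two}
Given a graph on $W$, turn each edge $ww'$ into a unit task that only $w$ and $w'$ can perform, and declare the edge selected when the task goes to $w$. The degrees in the selected subgraph are monotone loads with $\Delta_w=1$. Apply this to a triangle, with all target intervals equal to $[1-\theta,1+\theta]$, where $0\leq\theta<1$. The bounds cannot be met, since there is no perfect matching. Yet~\eqref{eq:onesided} is always solvable: select all edges if $S=\varnothing$, and otherwise only the edge opposite to a vertex of $S$.

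\section{Proof of Theorems~\ref{thm:graph} and~\ref{thm:char}}\label{sec:proof-cont}

We show that the graph of a single monotone map is coherent, and that coherence survives when two variables are identified and then eliminated. Every load set can be assembled in this way.

A {\em box} is a product of non-empty closed intervals, possibly unbounded. For a box $B$ and a point $z$, let $B[z]$ be the smallest box containing both. Let $L\subseteq\bbR^I$ be compact. A point $z\in L$ is {\em $B$-efficient} if no $z'\in L$ satisfies $B[z']\subsetneq B[z]$. For $B=\prod_i[a_i,b_i]$, this is efficiency as defined in the introduction. We identify a point $c$ with the box $\{c\}$, so that $z$ is $c$-efficient exactly when $L\cap c[z]=\{z\}$. Minimizing the $\ell_1$-distance to $B$ over $L\cap B[z]$ shows that
\begin{equation}\label{eq:exist}
\text{for every $z\in L$, the box $B[z]$ contains a $B$-efficient point of $L$.}
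\end{equation}
Let $\Ov(B)$ (resp.\ $\Un(B)$) be the set of $i\in I$ such that some $B$-efficient point has its $i$th coordinate above (resp.\ below) the $i$th interval of $B$. The empty set is regarded as coherent.

\begin{lemma}\label{lem:basic}
Let $L\subseteq\bbR^I$ be compact.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item\label{b1} If $B'\subseteq B$, then $\Ov(B)\subseteq\Ov(B')$ and $\Un(B)\subseteq\Un(B')$.
\item\label{b2} For each $i\in I$, the sets $\{c\in\bbR^I\colon i\in\Ov(c)\}$ and $\{c\in\bbR^I\colon i\in\Un(c)\}$ are open.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we only deal with $\Ov$. Let $z$ be $B$-efficient, with $z_i$ above the $i$th interval of $B$. By~\eqref{eq:exist}, there is a $B'$-efficient point $z'\in B'[z]\subseteq B[z]$. Efficiency of $z$ gives $B[z']=B[z]$, whence $z'_i=z_i$. This proves~\ref{b1}.

Let $z$ be $c$-efficient with $z_i>c_i$, and let $c^n\to c$. Choose a $c^n$-efficient point $z^n\in c^n[z]$. Every accumulation point of $(z^n)$ lies in $L\cap c[z]=\{z\}$. Hence $z^n\to z$, and $z^n_i>c^n_i$ for large $n$. This proves~\ref{b2}.
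\end{proof}

By~\ref{b1}, the set $L$ is coherent if and only if $\Ov(c)\cap\Un(c)=\varnothing$ for every point $c$. In this case we even have
\begin{equation}\label{eq:meet}
\Ov(B)\cap\Un(B')=\varnothing\quad\text{for any two boxes $B$ and $B'$ that intersect.}
\end{equation}

\begin{lemma}\label{lem:ops}
Coherence is preserved by products, coordinate projections, and intersections with boxes. Every non-empty coherent set is connected.
\end{lemma}

\begin{proof}
The efficient points of a product are the pairs of efficient points. If $L\subseteq\bbR^I\times\bbR^J$, then the $B$-efficient points of its projection on $\bbR^I$ are the projections of the $(B\times\bbR^J)$-efficient points of $L$. This settles the first two operations.

Let $L$ be coherent and let $D$ be a box. Suppose that $x$ and $y$ are $c$-efficient in $L\cap D$, with $x_i>c_i>y_i$. Let $\bar c$ be the point of $D$ closest to $c$. Then $\bar c_i=c_i$, and $\bar c[z]\subseteq c[z]\cap D$ for every $z\in D$. Thus $x$ and $y$ are $\bar c$-efficient in $L$, a contradiction.

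Finally, suppose that $L$ is the disjoint union of two non-empty compact sets. Pick $x$ in one and $y$ in the other, at minimal $\ell_1$-distance. Every $z$ in the box spanned by $x$ and $y$ satisfies $\|x-z\|_1+\|z-y\|_1=\|x-y\|_1$, so this box contains no third point of $L$. For $c=\frac12(x+y)$, both $x$ and $y$ are then $c$-efficient, and $L$ is not coherent.
\end{proof}

\begin{lemma}\label{lem:graph}
If $f$ is continuous and monotone on a compact box $D$, then $\{(t,f(t))\colon t\in D\}$ is coherent.
\end{lemma}

\begin{proof}
Changing the sign of a coordinate does not affect coherence, so we assume $f$ non-decreasing in all variables. Consider a point $(c,\gamma)$. As in the previous proof, replacing $c$ by the closest point of $D$ reduces the problem to the case $c\in D$. Changing all signs if necessary, we also assume $f(c)\geq\gamma$. It suffices to show that every $(c,\gamma)$-efficient point $(t,f(t))$ satisfies $t\leq c$ and $f(t)\geq\gamma$.

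Let $t'$ be the componentwise minimum of $t$ and $c$. If $f(t')\geq\gamma$, then $(t',f(t'))$ lies in the box spanned by $(c,\gamma)$ and $(t,f(t))$, so $t=t'$. Otherwise, the segment from $t'$ to $c$ contains a point $t''$ with $f(t'')=\gamma$. Then $(t'',\gamma)$ lies in that box, so $t=t''$. In both cases $t\leq c$ and $f(t)\geq\gamma$.
\end{proof}

We come to the main step.

\begin{lemma}\label{lem:glue}
If $L\subseteq\bbR^I\times\bbR^2$ is coherent, then so is $L'\coloneqq\{z\in\bbR^I\colon(z,r,r)\in L\text{ for some }r\in\bbR\}$.
\end{lemma}

\begin{proof}
The set $L'$ is compact. Suppose for a contradiction that it has two $c$-efficient points $x$ and $y$ with $x_i>c_i>y_i$. Choose $s$ and $t$ such that $(x,s,s)$ and $(y,t,t)$ are in $L$. Below, $\Ov$ and $\Un$ always refer to $L$. Define
\begin{align*}
P&\coloneqq\{(p,q)\colon(z,p,q)\in L\text{ for some }z\in c[x]\text{ with }z_i=c_i\},\\
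Q&\coloneqq\{(p,q)\colon(z,p,q)\in L\text{ for some }z\in c[y]\text{ with }z_i=c_i\}.
\end{align*}
Since $x$ and $y$ are $c$-efficient in $L'$, neither set meets the line $p=q$. By Lemma~\ref{lem:ops}, each of them is empty or connected. So each of them is contained in one of the open half-planes $\{p<q\}$ and $\{p>q\}$.

\smallskip

{\em The sets $P$ and $Q$ lie on opposite sides.} The boxes
\[
B_s\coloneqq\{c\}\times(-\infty,s]\times[s,+\infty)\qquad\text{and}\qquad B_t\coloneqq\{c\}\times(-\infty,t]\times[t,+\infty)
\]
intersect. By~\eqref{eq:meet}, we have $i\notin\Ov(B_s)$ or $i\notin\Un(B_t)$. In the first case, take a $B_s$-efficient point $(z,p,q)$ in $B_s[(x,s,s)]$. It satisfies $z\in c[x]$, $z_i=c_i$, and $p\leq s\leq q$, so $P$ meets $\{p\leq q\}$. In the second case, starting from $(y,t,t)$ shows that $Q$ meets $\{p\leq q\}$. The same argument with the last two coordinates exchanged shows that $P\cup Q$ meets $\{p\geq q\}$. Up to this exchange, we therefore have
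\[
P\subseteq\{p<q\}\qquad\text{and}\qquad Q\subseteq\{p>q\}.
\]

\smallskip

{\em This is impossible.} Put $c^r\coloneqq(c,r,r)$. The point $(x,s,s)$ is $c^s$-efficient in $L$, because $x$ is $c$-efficient in $L'$. Hence $i\in\Ov(c^s)$, and similarly $i\in\Un(c^t)$. The sets $\{r\colon i\in\Ov(c^r)\}$ and $\{r\colon i\in\Un(c^r)\}$ are disjoint by coherence, and open by Lemma~\ref{lem:basic}. So $s\neq t$, and some $r$ strictly between $s$ and $t$ belongs to neither set.

Take $c^r$-efficient points $(z,p,q)\in c^r[(x,s,s)]$ and $(z',p',q')\in c^r[(y,t,t)]$. By the choice of $r$, we have $z_i=z'_i=c_i$. Thus $(p,q)\in P$ and $(p',q')\in Q$. If $s<r<t$, then $p<q\leq r\leq q'<p'$. If $t<r<s$, then $q'<p'\leq r\leq p<q$. In both cases, one of the last two coordinates belongs to $\Ov(c^r)\cap\Un(c^r)$, which contradicts the coherence of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
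\ref{c1}$\Rightarrow$\ref{c2}. Give each $f_v$ private copies of its variables, and form the product of $X$ with the graphs of all the $f_v$. This product is coherent by Lemmas~\ref{lem:ops} and~\ref{lem:graph}. Each variable of the system corresponds to at most two of its coordinates. Eliminate the variables one after the other, by Lemma~\ref{lem:glue} when there are two coordinates and by projection when there is one. What remains is the load set.

\ref{c2}$\Rightarrow$\ref{c3}. Let $L$ be the load set, $B\coloneqq\prod_v[a_v,b_v]$, and $S\coloneqq\Ov(B)$. Suppose that $z\in L$ satisfies $z_v\leq b_v$ on $S$ and $z_v\geq a_v$ outside $S$. A $B$-efficient point $z'\in B[z]$ satisfies these inequalities too. It has no overload outside $S$ by definition of $S$, and no underload on $S$ by coherence. So $z'\in B$. The converse direction in Corollary~\ref{cor:alt}\ref{it:alt} is obvious.

\ref{c3}$\Rightarrow$\ref{c4}. Consider two solutions with the prescribed loads, and a value between their last loads. Let $a=b$ consist of the prescribed loads and this value. Each system~\eqref{eq:onesided} is solved by one of the two solutions, so the value is attained.

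\ref{c4}$\Rightarrow$\ref{c1}. Suppose that $X$ has $c$-efficient points $x$ and $y$ with $x_i>c_i>y_i$. Denote the variable point of $X$ by $z$, and introduce variables $p_j,q_j\in[0,1]$ for $j\in I\setminus\{i\}$. The maps
\[
f_0\coloneqq\min\Bigl(\sum_{j\neq i}p_j,\sum_{j\neq i}q_j\Bigr),\qquad
f_j\coloneqq z_j-c_j-p_j(x_j-c_j)-q_j(y_j-c_j)\quad(j\neq i),\qquad
f_i\coloneqq z_i
\]
form a monotone system over $X$. Prescribe the value $0$ for all of them but $f_i$. The value $x_i$ is attained, with all $p_j=1$ and all $q_j=0$, and so is $y_i$, symmetrically. On the other hand, the prescribed values force $z\in c[x]\cup c[y]$, and hence $z\in\{x,y\}$. So $c_i$ is not attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph} and Corollary~\ref{cor:alt}]
A single point is coherent, and the loads on $G$ form a monotone system over it. Statements~\ref{c2} and~\ref{c3} give Theorem~\ref{thm:graph} and Corollary~\ref{cor:alt}\ref{it:alt}. Part~\ref{it:repair} follows from~\eqref{eq:exist}.
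\end{proof}

We finish by recovering the theorem of Deschamps and Meunier quoted in the introduction. In their model, let $x$ achieve the smallest maximal load $\alpha$, and let $y$ achieve the largest minimal load $\beta$. Give all workers the target interval $[\min(\alpha,\beta),\alpha]$, and consider a set $S$ of workers. Split as in $x$ the tasks whose neighbors are all in $S$. Split every other task as in $y$, and then hand the part performed in $S$ to a neighbor outside $S$. All demands are met, the loads in $S$ are at most $\alpha$, and the others are at least $\beta$. By Corollary~\ref{cor:alt}\ref{it:alt}, all target intervals can be met together with the demands. If equal loads are impossible, then $\beta<\alpha$ and the smallest gap is $\alpha-\beta$. Any solution with this gap achieves both $\alpha$ and $\beta$.

\section{Proof of Proposition~\ref{prop:poly}}\label{sec:proof-poly}

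The idea is to show that all weighted Euclidean projections of a point on the polytope have the same signs, and that they approach every efficient point.

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Let $X$ be the polytope. By Lemma~\ref{lem:basic} and a translation, it is enough to show that its $0$-efficient points lie in a common closed orthant. For $\lambda\in\bbR_{>0}^I$, let $z(\lambda)$ be the unique minimizer of $\sum_i\lambda_iz_i^2$ over $X$. By compactness and uniqueness, it depends continuously on $\lambda$.

\smallskip

{\em The sign vector of $z(\lambda)$, in $\{-,0,+\}^I$, does not depend on $\lambda$.} It suffices to prove that it is locally constant. Fix $\lambda$, and put $z\coloneqq z(\lambda)$ and $C\coloneqq\{i\colon z_i=0\}$. The cone of feasible directions at $z$ is generated by vectors $d^1,\ldots,d^m$ parallel to edges of $X$. Indeed, it is the sum of the cone at a vertex of the smallest face containing $z$ and of the linear space parallel to that face. Optimality gives $\sum_i\lambda_iz_id^k_i\geq0$ for all $k$. If the support of $d^k$ meets $C$, then this sum has at most one non-zero term, and so $z_id_i^k\geq0$ for every $i$.

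Write $z'\coloneqq z(\lambda')$ as $z+\sum_k\mu_kd^k$ with $\mu\geq0$. By Carath\'eodory's theorem, we can do so using linearly independent vectors only, and then $\mu\to0$ as $\lambda'\to\lambda$. Obtain $z''$ by deleting the terms whose support meets $C$. For $\lambda'$ close to $\lambda$, the point $z''$ is in $X$, it has the same sign vector as $z$, and $|z''_i|\leq|z'_i|$ for all $i$. Uniqueness of the minimizer gives $z'=z''$.

\smallskip

{\em Every $0$-efficient point $x$ is a limit of points $z(\lambda)$.} This is clear if $x=0$. Otherwise, let $J$ be the support of $x$, and let $X_J$ be the polytope of the points of $X$ that vanish outside $J$. Consider the vectors $(x_id_i)_{i\in J}$, where $d$ is a feasible direction of $X_J$ at $x$. They form a polyhedral cone, which by efficiency contains no non-zero non-positive vector. Separating it strictly from the convex hull of the negatives of the unit vectors, we get numbers $\lambda_i>0$ $(i\in J)$ with $\sum_{i\in J}\lambda_ix_id_i\geq0$ for all such $d$. Hence $x$ is the unique minimizer of $\sum_{i\in J}\lambda_iz_i^2$ over $X_J$.

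Set $\lambda_i\coloneqq M$ for $i\notin J$. We have $\sum_i\lambda_iz_i(\lambda)^2\leq\sum_{i\in J}\lambda_ix_i^2$. As $M\to+\infty$, every accumulation point of $z(\lambda)$ therefore lies in $X_J$ and is equal to $x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:int}}\label{sec:proof-int}

Connectedness is no longer available, and we proceed differently. We first prove a discrete version of the Poincar\'e--Miranda theorem. We then use it twice: to interpolate between two assignments in a doubled instance, and to return to the original instance. Interpolating between a solution for upper bounds and a solution for lower bounds is in the spirit of the Mendelsohn--Dulmage theorem~\cite{MD}. The doubling combines the bipartite double cover of a graph with the usual treatment of mixed monotone operators~\cite{GL}.

The Poincar\'e--Miranda theorem~\cite{miranda} states that a continuous map $H\colon[0,1]^K\to\bbR^K$ has a zero if, for all $k\in K$, we have $H_k(s)\leq0$ when $s_k=0$ and $H_k(s)\geq0$ when $s_k=1$. We use it to find a point with few fractional coordinates, which is then rounded. This general scheme appears in~\cite{LST} with linear programming, and in~\cite{DF,HMMS} with topological theorems and non-additive functions.

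\begin{lemma}\label{lem:PM}
Let $T$ and $K$ be finite sets. Let $(C_k)_{k\in K}$ and $(P_k)_{k\in K}$ be two partitions of $T$, with possibly empty parts, such that $C_k\cap P_k=\varnothing$. For each $k$, let $g_k\colon\{0,1\}^T\to\bbR$ depend only on the coordinates in $C_k\cup P_k$ and vary by at most $\Delta_k$ when one coordinate is flipped. Suppose that, for each $k$, we have $\beta_k-\alpha_k\geq2\Delta_k$ and
\[
g_k(\xi)\leq\beta_k\ \text{ whenever $\xi=0$ on $C_k$},\qquad g_k(\xi)\geq\alpha_k\ \text{ whenever $\xi=1$ on $C_k$}.
\]
Then some $\xi\in\{0,1\}^T$ satisfies $\alpha_k\leq g_k(\xi)\leq\beta_k$ for all $k$.
\end{lemma}

\begin{proof}
Let $h_k$ be $1$ where $g_k>\beta_k$, be $-1$ where $g_k<\alpha_k$, and be $0$ elsewhere. Number the elements of each $C_k$. For $s\in[0,1]^K$, draw $\xi$ with independent coordinates, the $j$th element of $C_k$ getting the value $1$ with probability $\min(1,\max(0,|C_k|s_k-j+1))$. The expectations $H_k(s)$ of the $h_k(\xi)$ satisfy the hypotheses of the Poincar\'e--Miranda theorem. Fix a zero $s$ of $H$. The support of the corresponding distribution is a subcube $R$, which has at most one free coordinate in each $C_k$.

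We claim that, for each $k$, the free coordinates in $P_k$ can be fixed so that $\alpha_k\leq g_k\leq\beta_k$ whatever the values of the other free coordinates. Since the $P_k$ are disjoint, this proves the lemma.

If $h_k$ vanishes on $R$, any choice works. Otherwise $h_k$ takes both signs on $R$, because $H_k(s)=0$. For a choice $\eta$ of the free coordinates in $P_k$, let $m(\eta)$ be the average of $g_k$ over the two values of the free coordinate in $C_k$, or simply the value of $g_k$ if there is no such coordinate. All values of $g_k$ on $R$ compatible with $\eta$ are within $\Delta_k/2$ of $m(\eta)$. So $m$ takes a value smaller than $\alpha_k+\Delta_k/2$ and a value larger than $\beta_k-\Delta_k/2$. Go from one to the other by flipping one coordinate at a time. Each flip changes $m$ by at most $\Delta_k$, and the interval $[\alpha_k+\Delta_k/2,\beta_k-\Delta_k/2]$ has length at least $\Delta_k$. Hence $m(\eta)$ lies in this interval for some $\eta$, which is the desired choice.
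\end{proof}

Replacing each task $u$ by $d_u$ copies, we assume from now on that $d_u=1$. A solution is then an {\em assignment} $x$, mapping each task to a neighbor, and $f_w$ is a function on the subsets of the neighborhood of $w$. We still write $f_w(x)$ for $f_w(x^{-1}(w))$. Partition this neighborhood into $N_w^+$ and $N_w^-$, so that adding a task of $N_w^+$ never decreases $f_w$ and adding a task of $N_w^-$ never increases it. For two assignments $x$ and $y$, define
\[
F_w(x,y)\coloneqq f_w\bigl((x^{-1}(w)\cap N_w^+)\cup(y^{-1}(w)\cap N_w^-)\bigr).
\]
Note that $F_w(x,x)=f_w(x)$.

\begin{lemma}\label{lem:fold}
Suppose that $\beta_w-\alpha_w\geq2\Delta_w$, $F_w(x,y)\leq\beta_w$, and $F_w(y,x)\geq\alpha_w$ for all $w\in W$. Then there exists an assignment $z$ with $\alpha_w\leq f_w(z)\leq\beta_w$ for all $w\in W$.
\end{lemma}

\begin{proof}
Put $T\coloneqq\{u\colon x(u)\neq y(u)\}$, $C_w\coloneqq T\cap y^{-1}(w)$, and $P_w\coloneqq T\cap x^{-1}(w)$. With $\xi\in\{0,1\}^T$ we associate an assignment $z$ as follows. A task $u\in C_w$ goes to $w$ if $u\in N_w^+$ and $\xi_u=1$, or if $u\in N_w^-$ and $\xi_u=0$. In all other cases, $z(u)\coloneqq x(u)$. The map $g_w(\xi)\coloneqq f_w(z)$ depends only on the coordinates in $C_w\cup P_w$, and a flip changes it by at most $\Delta_w$.

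If $\xi=0$ on $C_w$, then $z^{-1}(w)\cap N_w^+\subseteq x^{-1}(w)$ and $y^{-1}(w)\cap N_w^-\subseteq z^{-1}(w)$, so $g_w(\xi)\leq F_w(x,y)\leq\beta_w$. If $\xi=1$ on $C_w$, then $y^{-1}(w)\cap N_w^+\subseteq z^{-1}(w)$ and $z^{-1}(w)\cap N_w^-\subseteq x^{-1}(w)$, so $g_w(\xi)\geq F_w(y,x)\geq\alpha_w$. Lemma~\ref{lem:PM} applies.
\end{proof}

For an assignment $x$, put $a_w^x\coloneqq\min(a_w,f_w(x))$ and $b_w^x\coloneqq\max(b_w,f_w(x))$.

\begin{lemma}\label{lem:double}
Suppose that $b_w-a_w\geq2\Delta_w$ for all $w\in W$. For any two assignments $x$ and $y$, there exist assignments $x'$ and $y'$ such that, for all $w\in W$,
\[
a_w^y\leq F_w(x',y')\leq b_w^x\qquad\text{and}\qquad a_w^x\leq F_w(y',x')\leq b_w^y.
\]
\end{lemma}

\begin{proof}
Put $T\coloneqq\{u\colon x(u)\neq y(u)\}\times\{1,2\}$ and $K\coloneqq W\times\{+,-\}$. Given $\xi\in\{0,1\}^T$, obtain $x'$ from $x$ by moving to $y(u)$ each task $u$ with $\xi_{u,1}=1$. Obtain $y'$ from $x$ in the same way, using $\xi_{u,2}$. Thus $\xi=0$ gives the pair $(x,x)$ and $\xi=1$ gives the pair $(y,y)$. Set
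\[
g_{w,+}(\xi)\coloneqq F_w(x',y')\qquad\text{and}\qquad g_{w,-}(\xi)\coloneqq-F_w(y',x').
\]
Whether $x'(u)=w$ matters for only one of these two maps, namely $g_{w,+}$ if $u\in N_w^+$ and $g_{w,-}$ if $u\in N_w^-$. Giving $u$ to $w$ in $x'$ can only increase that map. Whether $y'(u)=w$ matters only for the other map, and giving $u$ to $w$ in $y'$ can only decrease it.

Consequently, each coordinate of $\xi$ appears in two maps, one attached to $x(u)$ and one attached to $y(u)$. One of them, say $g_k$, is non-decreasing in that coordinate, and the other, say $g_{k'}$, is non-increasing. Put the coordinate in $C_k$ and in $P_{k'}$. Then $g_k(\xi)\leq g_k(0)$ whenever $\xi=0$ on $C_k$, and $g_k(\xi)\geq g_k(1)$ whenever $\xi=1$ on $C_k$. Moreover,
\[
g_{w,+}(0)\leq b_w^x,\qquad g_{w,+}(1)\geq a_w^y,\qquad g_{w,-}(0)\leq-a_w^x,\qquad g_{w,-}(1)\geq-b_w^y.
\]
A flip changes $g_{w,\pm}$ by at most $\Delta_w$, and the intervals $[a_w^y,b_w^x]$ and $[-b_w^y,-a_w^x]$ have length at least $2\Delta_w$. Lemma~\ref{lem:PM} applies.
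\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Suppose that $x$ and $y$ are efficient, and that $w_0$ is overloaded in $x$ and underloaded in $y$. Let $x'$ and $y'$ be given by Lemma~\ref{lem:double}.

If $F_{w_0}(x',y')\leq b_{w_0}$, apply Lemma~\ref{lem:fold} to the pair $(x',y')$, with the interval $[a_{w_0},b_{w_0}]$ for $w_0$ and the intervals $[a_w^x,b_w^x]$ for the other workers. This is allowed since $a_{w_0}^x=a_{w_0}$. We get an assignment in which no violation is larger than in $x$ and $w_0$ is not overloaded. This contradicts the efficiency of $x$.

Otherwise $F_{w_0}(x',y')\geq a_{w_0}$. Apply Lemma~\ref{lem:fold} to the pair $(y',x')$, with the interval $[a_{w_0},b_{w_0}]$ for $w_0$ and the intervals $[a_w^y,b_w^y]$ for the other workers. This is allowed since $b_{w_0}^y=b_{w_0}$, and it contradicts the efficiency of $y$.

So $V^+$ and $V^-$ are disjoint. The two parts of Corollary~\ref{cor:alt} follow from~\eqref{eq:exist} and from the argument for \ref{c2}$\Rightarrow$\ref{c3}, which uses only this disjointness for the given bounds.

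When the loads and the bounds are integers, replace $[a_w,b_w]$ by $[a_w-\frac12,b_w+\frac12]$. This changes neither the efficient solutions nor the bounds that a solution violates, and it gives the last statement.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

\subsection{Other discrete feasible sets}
Theorem~\ref{thm:int} is proved for assignments, while its continuous counterpart holds over every coherent set. Does it remain true over the bases of a matroid, or over a jump system whose coordinates are partitioned among the workers, possibly with a larger absolute constant in place of $2$? We do not know a discrete analogue of Lemma~\ref{lem:glue} that would imply this.

\subsection{Relation with approximation theory}
The proof of Lemma~\ref{lem:ops} shows that the box spanned by two distinct points of a coherent set contains a third point of that set. Berens and Hetzelt~\cite{BH} proved that, among closed subsets of $\bbR^n$, this property characterizes the suns for the maximum norm. These are the sets for which best approximations are characterized by Kolmogorov's criterion, a separation property close to Corollary~\ref{cor:alt}\ref{it:alt}. The load sets of Theorem~\ref{thm:graph} are therefore suns. Every closed convex set is a sun as well, so Theorem~\ref{thm:char} and the examples of Section~\ref{sec:ex} show that this weaker property is not preserved by monotone systems.

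\subsection{Unbounded variables}
Theorem~\ref{thm:graph} and Corollary~\ref{cor:alt}\ref{it:alt} remain true when the variables range over arbitrary intervals, such as the whole line in the second model of~\cite{DM}. A counter-example would involve only finitely many solutions, and these lie in a compact box.

\subsection{Algorithms}
For linear loads on a graph, the load set is a zonotope satisfying the hypothesis of Proposition~\ref{prop:poly}. When $a=b$, the proof of that proposition shows that $V^+$ and $V^-$ can be read from the signs of the residuals of a single least-squares solution. For general monotone loads our proofs give no efficient algorithm. In the setting of Theorem~\ref{thm:int}, given two assignments that overload and underload the same worker, can one of them be improved with polynomially many evaluations of the loads?

\end{document}
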